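\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{fullpage,times,hyperref}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\vect{1}}
\newcommand{\zero}{\vect{0}}

\title{A Short Proof of the $1/e$-Regret Bound for\\
Online Non-Monotone DR-Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Thang and Srivastav showed that non-monotone DR-submodular functions arriving online can be maximized over a down-closed convex set with approximation ratio $1/e$ and sublinear regret. We give a short, self-contained proof. It rests on one inequality, the tangent bound in non-negative directions, and on one derivative, computed by the product rule. It yields regret $O(\sqrt{T})$ from a single stochastic gradient per round, taken at a feasible point, and it needs no smoothness constant. The algorithm is essentially that of Lu, Jadav, Pedramfar, Singh and Aggarwal. Our contribution is the analysis, which needs neither their surrogate potential nor a separate lemma to control non-monotonicity.
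\end{abstract}

\section{Introduction}

A non-negative differentiable function on $[0,1]^n$ is \emph{DR-submodular} if none of its partial derivatives increases when the argument increases. Such functions describe diminishing returns in continuous allocation problems, and they include the multilinear extensions of non-negative submodular set functions. They need be neither concave nor monotone, so efficient algorithms maximize them only approximately.

In the online problem, a convex set $\K\subseteq[0,1]^n$ is known from the start. In round $t=1,\dots,T$ the algorithm commits to a point $\vect{x}^t\in\K$, earns $F^t(\vect{x}^t)$, and only then obtains gradient estimates of the DR-submodular function $F^t$. It has \emph{$(r,R(T))$-regret} if
\[
\sum_{t=1}^T\E\bigl[F^t(\vect{x}^t)\bigr]\ \ge\ r\cdot\max_{\vect{y}\in\K}\sum_{t=1}^T F^t(\vect{y})-R(T).
\]

The main theorem of Thang and Srivastav \cite[Theorem~1]{TS} concerns a down-closed set $\K$ of diameter $D$, functions that are $G$-Lipschitz and $\beta$-smooth, and unbiased gradient estimates of variance at most $\sigma^2$. With $L$ estimates per round, it guarantees
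\begin{equation}\label{eq:TS}
r=\frac1e-O\Bigl(\frac1L\Bigr),\qquad
R(T)=O\bigl(n^{3/4}GT^{3/4}\bigr)+O\Bigl(\frac{(\beta D+G+\sigma)DT}{L^{1/3}}\Bigr).
\end{equation}
The regret is of order $T^{3/4}$ for $L=T^{3/4}$; the abstract of the arXiv version announces $T^{2/3}$. The purpose of this paper is to prove this guarantee as simply as we can.

\subsection{Our contributions and techniques}

We prove that $\bigl(1/e,\ D\sqrt{(G^2+\sigma^2)T}\bigr)$-regret is attainable with one gradient estimate per round (Theorem~\ref{thm:main}). This covers both rates above, and it gives \eqref{eq:TS} for every $L$ (Corollary~\ref{cor:TS}). As in \cite{TS}, all gradients are requested inside $\K$. Table~\ref{tab} compares the known proofs.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l||c|c|c|c|l|}
\hline
 & Ratio & Regret & Queries & In $\K$ & Main tools\\
\hline\hline
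\cite{TS} & $1/e$ & $T^{3/4}$ & $T^{3/4}$ & yes & lifting, rounding, variance reduction\\
\cite{ZhangMFW} & $1/e$ & $\sqrt T$ & $T^{3/2}$ & yes & Frank--Wolfe, one learner per step\\
\cite{Lu} & $1/e$ & $\sqrt T$ & $1$ & yes & surrogate potential\\
\cite{ALfeasible} & $0.4013$ & $\sqrt T$ & $1$ & yes & delayed curve and coordinate chains\\
\cite{ALgeometry} & $4/9$ & $\sqrt T$ & $1$ & no & sorted coordinate chains\\
\cite{AD} & $2\sqrt3-3$ & $\sqrt T$ & $1$ & no & curve, chains, exact sign checks\\
\hline
This paper & $1/e$ & $\sqrt T$ & $1$ & yes & identity \eqref{eq:identity}, used twice\\
\hline
\end{tabular}
\caption{Online non-monotone DR-submodular maximization over down-closed sets. The middle columns give the order of the regret in $T$, the number of gradient queries per round, and whether all queries are feasible.}
\label{tab}
\end{table}

\paragraph{One identity, two starting points.}
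Fix $\vect{u}\in\K$, and let a point $\vect{z}_s$ move so that its $i$-th coordinate has velocity $u_i$ times its distance to $1$. Wherever the point starts, the derivative of $e^sF(\vect{z}_s)$ is $e^s$ times a value of the tangent plane of $F$ at $\vect{z}_s$, and this value is non-negative. Starting from the comparator shows that a single gradient provides an affine upper bound for $F$ on the whole cube. Starting from the origin shows that, on average, these upper bounds are at most $e\cdot F(\one-e^{-\vect{u}})$ at the point $\vect{u}$. It then suffices to run gradient ascent on the affine bounds and to play $\one-e^{-\vect{u}}$.

\paragraph{Comparison with the closest proof.}
The simplest earlier proof that we know is that of Lu et al.~\cite{Lu}. The played point, the curve of query points and the update direction used below are theirs, and we change only the sampling of the query point. Inequality \eqref{eq:round} below is their Theorem~1. Thus we claim no new algorithmic idea and no better ratio. The simplification lies in the derivation.
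\begin{itemize}
\item Both \cite[Lemma~2]{TS} and \cite[Lemma~1]{Lu} control non-monotonicity by a separate structural lemma, which limits the loss caused by raising the coordinates of the comparator. Here the required bound is read off from the identity that also measures the progress of the algorithm.
\item Lu et al.\ define a surrogate potential by a singular integral, check that it is well defined, and differentiate under the integral sign. They then integrate by parts and cancel two remaining integrals. Here every gradient gives an upper bound by itself, and none of these steps occurs.
\item Their estimator samples from an exponential density, and their regret bound comes from a general transfer theorem \cite{PA}, under almost surely bounded estimates. We sample uniformly and finish with the usual telescoping sum, under the variance assumption of \cite{TS}.
\end{itemize}

\subsection{Related Work}

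\paragraph{Offline setting.}
For monotone set functions, Calinescu et al.~\cite{CCPV} already combined affine upper bounds with the curve $\one-e^{-s\vect{u}}$. Damping the velocity by the distance to $\one$ is the idea of the measured continuous greedy algorithm of Feldman, Naor and Schwartz \cite{FNS}. That algorithm has ratio $1/e$ for non-monotone set functions, and Bian et al.~\cite{Bian} obtained the same ratio for DR-submodular functions. The inequality $F(\vect{y})\le e^sF(\vect{z}_s)$, which appears in our proof of Lemma~\ref{lem:key}, goes back to these works. Buchbinder and Feldman \cite{BF} refined it and reached the ratio $0.401$.

\paragraph{Online setting.}
Chen, Hassani and Karbasi \cite{CHK} treated monotone functions by giving each Frank--Wolfe step its own learner. Thang and Srivastav \cite{TS} extended this scheme to non-monotone functions through a non-convex oracle, and Zhang et al.~\cite{ZhangMFW} showed that linear oracles suffice. A single learner fed with the gradient at a random point of a curve was used for monotone functions in \cite{ZhangBoost}. Pedramfar and Aggarwal \cite{PA} made this a general reduction to online linear optimization, which Lu et al.~\cite{Lu} applied to the present problem. Ratios above $1/e$ are now known. Aggarwal and Lu obtain $0.4013$ with feasible queries \cite{ALfeasible}, and $4/9$ by a double-greedy argument that queries outside $\K$ \cite{ALgeometry}. Aggarwal and Du \cite{AD} raise the latter ratio to $2\sqrt3-3$. Our proof invokes none of these results.

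\section{Preliminaries and Notations}

Vectors are written in bold. Inequalities between vectors and exponentials of vectors are coordinate-wise, $\circ$ is the coordinate-wise product, and $\|\cdot\|$ is the Euclidean norm. The set $\K\subseteq[0,1]^n$ is non-empty, closed and convex, with diameter $D>0$. It is \emph{down-closed}, meaning that $\zero\le\vect{x}\le\vect{u}$ and $\vect{u}\in\K$ imply $\vect{x}\in\K$. We write $\mathrm{Proj}_{\K}$ for the Euclidean projection onto $\K$.

\begin{definition}
A differentiable function $F:[0,1]^n\to[0,\infty)$ is \emph{DR-submodular} if $\nabla F(\vect{x})\ge\nabla F(\vect{y})$ whenever $\vect{x}\le\vect{y}$.
\end{definition}

All gradients are assumed continuous on $\K$, which is weaker than the $\beta$-smoothness of \cite{TS}. The functions $F^1,\dots,F^T$ are fixed in advance; Remark~\ref{rem} removes this restriction. A \emph{gradient estimate} of $F^t$ at $\vect{a}\in\K$ is a random vector $\vect{g}$ whose mean, given everything that precedes the query, is $\nabla F^t(\vect{a})$, and which satisfies $\E\|\vect{g}-\nabla F^t(\vect{a})\|^2\le\sigma^2$.

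\paragraph{The tangent bound.}
For a DR-submodular function $F$ and $\vect{z},\vect{v}\in[0,1]^n$, put
\[
H(\vect{z},\vect{v})=F(\vect{z})+\bigl\langle\nabla F(\vect{z}),\,(\one-\vect{z})\circ\vect{v}\bigr\rangle .
\]
This expression is affine in $\vect{v}$. The following standard fact is our only use of DR-submodularity.

\begin{lemma}\label{lem:tangent}
For all $\vect{z},\vect{v}\in[0,1]^n$ we have $H(\vect{z},\vect{v})\ge F\bigl(\vect{z}+(\one-\vect{z})\circ\vect{v}\bigr)\ge0$.
\end{lemma}

\begin{proof}
Let $\vect{w}=(\one-\vect{z})\circ\vect{v}$, so that $\vect{w}\ge\zero$ and $\vect{z}+\vect{w}\in[0,1]^n$. By the mean value theorem, there is $\lambda\in[0,1]$ with
$F(\vect{z}+\vect{w})-F(\vect{z})=\langle\nabla F(\vect{z}+\lambda\vect{w}),\vect{w}\rangle\le\langle\nabla F(\vect{z}),\vect{w}\rangle$.
\end{proof}

\section{Online DR-Submodular Maximization over Down-Closed Convex Sets}

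\subsection{Affine upper bounds from one gradient}

For $\vect{u}\in\K$ and $s\in[0,1]$, let $\vect{a}_s=\one-e^{-s\vect{u}}$. Since $\zero\le\vect{a}_s\le s\vect{u}\le\vect{u}$, every $\vect{a}_s$ belongs to $\K$.

\begin{lemma}\label{lem:key}
Let $F$ be DR-submodular and $\vect{u}\in\K$. Then
\begin{enumerate}
\item[(i)] $F(\vect{y})\le e^sH(\vect{a}_s,\vect{y})$ for all $\vect{y}\in[0,1]^n$ and $s\in[0,1]$;
\item[(ii)] $\int_0^1e^sH(\vect{a}_s,\vect{u})\,ds\le e\cdot F(\vect{a}_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The point $\vect{z}_s=\vect{a}_s+(\one-\vect{a}_s)\circ\vect{y}=\one-e^{-s\vect{u}}\circ(\one-\vect{y})$ starts at $\vect{y}$, stays in the cube, and has velocity $(\one-\vect{z}_s)\circ\vect{u}$. By the product rule,
\begin{equation}\label{eq:identity}
\frac{d}{ds}\bigl[e^sF(\vect{z}_s)\bigr]=e^sH(\vect{z}_s,\vect{u}).
\end{equation}
The right-hand side is non-negative by Lemma~\ref{lem:tangent}, so $F(\vect{y})\le e^sF(\vect{z}_s)$. The same lemma gives $F(\vect{z}_s)\le H(\vect{a}_s,\vect{y})$, which proves (i). For $\vect{y}=\zero$ we have $\vect{z}_s=\vect{a}_s$, so by \eqref{eq:identity} the integral in (ii) equals $e\cdot F(\vect{a}_1)-F(\zero)$, and $F(\zero)\ge0$.
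\end{proof}

\subsection{The algorithm and its regret}

\paragraph{Algorithm description.}
The affine function $\vect{y}\mapsto e^sH(\vect{a}_s,\vect{y})$ has gradient $e^{s(\one-\vect{u})}\circ\nabla F(\vect{a}_s)$. Algorithm~\ref{alg} maintains a point $\vect{u}^t\in\K$ and plays the end of its curve. It then takes a step of projected gradient ascent \cite{Zinkevich} on one of these affine functions, chosen uniformly at random. The played and queried points lie on the curve, and hence in $\K$.

\begin{algorithm}[ht]
\begin{flushleft}
\textbf{Input}: a down-closed convex set $\K$, a horizon $T$, a step size $\eta>0$.
\end{flushleft}
\begin{algorithmic}[1]
\STATE Set $\vect{u}^1\gets\zero$.
\FOR{$t=1$ to $T$}
\STATE Play $\vect{x}^t=\one-e^{-\vect{u}^t}$.
\STATE Draw $s_t$ uniformly from $[0,1]$ and get a gradient estimate $\vect{g}^t$ of $F^t$ at $\one-e^{-s_t\vect{u}^t}$.
\STATE Set $\vect{d}^t\gets e^{s_t(\one-\vect{u}^t)}\circ\vect{g}^t$ and $\vect{u}^{t+1}\gets\mathrm{Proj}_{\K}(\vect{u}^t+\eta\vect{d}^t)$.
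\ENDFOR
\end{algorithmic}
\caption{Gradient ascent on affine upper bounds}
\label{alg}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $F^1,\dots,F^T$ be DR-submodular with $\|\nabla F^t\|\le G$ on $\K$, where $G>0$, and put $B=\sqrt{G^2+\sigma^2}$. With $\eta=D/(eB\sqrt T)$, Algorithm~\ref{alg} satisfies
\[
\sum_{t=1}^T\E\bigl[F^t(\vect{x}^t)\bigr]\ \ge\ \frac1e\max_{\vect{y}\in\K}\sum_{t=1}^TF^t(\vect{y})-DB\sqrt T .
\]
\end{theorem}

\begin{proof}
Fix $\vect{y}\in\K$, and let $\E_t$ denote expectation given everything that precedes the draw of $s_t$. Apply Lemma~\ref{lem:key} to $F^t$ and $\vect{u}^t$, for which $\vect{a}_1=\vect{x}^t$. The affine function $\int_0^1e^sH(\vect{a}_s,\cdot)\,ds$ has gradient $\E_t[\vect{d}^t]$. It is at least $F^t(\vect{y})$ at $\vect{y}$ by (i), and at most $e\cdot F^t(\vect{x}^t)$ at $\vect{u}^t$ by (ii). Hence
\begin{equation}\label{eq:round}
F^t(\vect{y})-e\cdot F^t(\vect{x}^t)\ \le\ \bigl\langle\E_t[\vect{d}^t],\,\vect{y}-\vect{u}^t\bigr\rangle .
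\end{equation}
Projection onto $\K$ does not increase the distance to $\vect{y}$, so
\[
\|\vect{u}^{t+1}-\vect{y}\|^2\le\|\vect{u}^t-\vect{y}\|^2-2\eta\langle\vect{d}^t,\vect{y}-\vect{u}^t\rangle+\eta^2\|\vect{d}^t\|^2 .
\]
Summing over $t$ gives
\begin{equation}\label{eq:ascent}
\sum_{t=1}^T\langle\vect{d}^t,\vect{y}-\vect{u}^t\rangle\ \le\ \frac{D^2}{2\eta}+\frac\eta2\sum_{t=1}^T\|\vect{d}^t\|^2 .
\end{equation}
The entries of $e^{s_t(\one-\vect{u}^t)}$ lie in $[1,e]$, so $\E\|\vect{d}^t\|^2\le e^2\,\E\|\vect{g}^t\|^2\le e^2B^2$. Since $\vect{u}^t$ is determined before $s_t$ is drawn, taking expectations in \eqref{eq:round} and \eqref{eq:ascent} yields
\[
\sum_{t=1}^TF^t(\vect{y})-e\sum_{t=1}^T\E\bigl[F^t(\vect{x}^t)\bigr]\ \le\ \frac{D^2}{2\eta}+\frac{\eta Te^2B^2}{2}\ =\ eDB\sqrt T .
\]
Dividing by $e$ completes the proof.
\end{proof}

As $D\le\sqrt n$, the regret is at most $(G+\sigma)\sqrt{nT}$. This is within the bound $O\bigl((G+\sigma)n^{5/4}T^{3/4}\bigr)$ stated in \cite[Theorem~1]{TS} for $L=T^{3/4}$. The statement for general $L$ also follows.

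\begin{corollary}\label{cor:TS}
For every integer $L\ge1$, there is an algorithm that uses $L$ gradient estimates per round, all at points of $\K$, and has $\bigl(1/e,\ n^{3/4}GT^{3/4}+\sigma DT/L^{1/3}\bigr)$-regret. In particular, it meets the guarantee \eqref{eq:TS}.
\end{corollary}

\begin{proof}
In Algorithm~\ref{alg}, let $\vect{g}^t$ be the average of $L$ estimates at the query point. Their errors are uncorrelated, so Theorem~\ref{thm:main} applies with $\sigma^2/L$ in place of $\sigma^2$. The regret is at most $DG\sqrt T+\sigma D\sqrt{T/L}$, and $D\le\sqrt n$.
\end{proof}

\begin{remark}\label{rem}
\leavevmode
\begin{itemize}
\item The adversary may choose $F^t$ after seeing everything that precedes the draw of $s_t$, including $\vect{x}^t$. Include $F^t$ in the conditioning of $\E_t$ and put $\vect{\xi}^t=\E_t[\vect{d}^t]-\vect{d}^t$. Inequalities \eqref{eq:round} and \eqref{eq:ascent} hold for all $\vect{y}\in\K$ at once, and $\E\langle\vect{\xi}^t,\vect{u}^t\rangle=0$. Taking the maximum over $\vect{y}$ inside the expectation therefore adds only the term $\E\max_{\vect{y}\in\K}\langle\sum_t\vect{\xi}^t,\vect{y}\rangle$. The $\vect{\xi}^t$ are martingale differences with $\E\|\vect{\xi}^t\|^2\le e^2B^2$, and $\|\vect{y}\|\le D$, so this term is at most $eDB\sqrt T$. The regret bound at most doubles.
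\item The projection step serves only to obtain \eqref{eq:ascent}. Any online linear optimization algorithm over $\K$ can replace it, provided its regret bound allows reward vectors that depend on its own outputs.
\end{itemize}
\end{remark}

\section{Conclusion}

The ratio $1/e$ for online non-monotone DR-submodular maximization over down-closed sets follows from the tangent bound, the identity \eqref{eq:identity} and projected gradient ascent. The proof discards the term $F(\zero)$ and, along the curve that starts at the comparator, the whole right-hand side of \eqref{eq:identity}. It would be interesting to find an equally short argument that exceeds $1/e$ while keeping every query feasible.

\end{document}
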